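# Provable Computational Benefit of CutMix: Attention on Mixed Images Breaks the Statistical Query Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutout alters one training image, whereas CutMix combines two. Existing proofs that CutMix learns more features concern particular networks, so they leave open whether a better architecture, loss or single-image augmentation could close the gap. We show that, when gradients carry inverse-polynomial noise, the gap can be exponential and no such change closes it. We construct a feature-noise distribution with patch dimension $d$ on which single-image training of any network needs $2^{\Omega(d)}$ population gradient steps to beat random guessing by a constant. With CutMix, one softmax attention layer followed by a two-layer convolutional network reaches error $\varepsilon$ with $\mathrm{poly}(d/\varepsilon)$ steps and samples. Thus a standard augmentation takes gradient descent outside the statistical query model. Interaction between patches is necessary: networks that pool independently processed patches fail at every depth and width, even with CutMix. Finally, for every fixed $k$, mixing $k+1$ images can be exponentially more powerful than every augmentation of $k$ images.

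## 1 Introduction

Patch-level augmentation is a routine part of training image classifiers. Cutout (DeVries and Taylor, 2017) erases a region of an image. CutMix (Yun et al., 2019) fills the region from a second image and mixes the labels. It belongs to the usual recipe for vision transformers (Touvron et al., 2021a), and variants such as Mosaic (Bochkovskiy et al., 2020) combine more than two images.

Oh and Yun (2024) proved that a two-neuron convolutional network learns rarer features with Cutout than with vanilla training (ERM), and rarer ones still with CutMix. In their analysis, augmentation corrects the tendency of that network to memorize noise first. Another network might not need the correction. This raises a more basic question: *does mixing let gradient descent learn something that it cannot learn from one image at a time, whatever the network?*

The question also matters for hardness results. A noisy gradient of an ordinary loss is a statistical query (SQ), and SQ lower bounds are the standard evidence that a task is out of reach for gradient descent. The CutMix gradient is an average over *pairs* of images. We show that softmax attention can exploit this difference.

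### 1.1 Our Contributions

- We give a feature-noise distribution on which ERM, Cutout and every other single-image method fail for every architecture (Theorem 3.1). A small two-layer CNN represents the target exactly.
- CutMix also fails on this distribution if the network sums independently computed patch outputs (Theorem 3.2).
- Placing one parameter-free attention layer in front of a two-layer CNN makes CutMix succeed in polynomial time (Theorem 3.3). To our knowledge, this is the first proof that noisy population gradient descent, with a standard augmentation and standard layers, learns an SQ-hard task.
- The power of augmentation grows strictly with the number of mixed images (Theorem 3.4).

### 1.2 Related Works

**Theoretical Analysis of Data Augmentation.** Feature learning analyses are available for geometric augmentation (Shen et al., 2022), Mixup (Zou et al., 2023; Chidambaram et al., 2023), and Cutout and CutMix (Oh and Yun, 2024; Li et al., 2025). Their negative results concern the specific networks they study. Park et al. (2022) interpret mixing as regularization, and Wager et al. (2014) show that deleting features can improve statistical rates. Our separation is computational, and its negative side covers all architectures.

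**Gradient Descent and Statistical Queries.** The SQ model is due to Kearns (1998). Shalev-Shwartz et al. (2017) and Abbe and Sandon (2020) prove related lower bounds for gradient methods. We use their technique of comparing training with a run that is independent of the target. Abbe et al. (2021) show that gradient descent on per-example losses has the power of SQ when precision is coarse relative to the sample size, and can simulate arbitrary learners when it is fine. Reusing batches overcomes the weaker, correlational SQ barrier (Dandi et al., 2024).

**Queries on Several Examples.** Blum et al. (2003) studied $k$-wise queries and showed that, for small $k$, they do not help weak learning under a fixed input distribution. The closest work to ours is Feldman and Ghazi (2017). They proved that $(k+1)$-wise queries can be exponentially stronger than $k$-wise queries when the input distribution is unknown, and that queries of low communication complexity give no such gain. Their separating algorithm solves linear systems over a finite field. Our main step is to find a separation whose query is the CutMix gradient of an attention network. Theorems 3.2 and 3.4 are counterparts of their two results for augmentation, with direct proofs.

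## 2 Problem Setting

### 2.1 Data Distribution

Let $m\equiv 2 \pmod 4$ and $d=10m$. A *word* has $m$ pixels, each with one of four colors:
$$
\mathcal T=\{(1,1,1),(1,-1,-1),(-1,1,-1),(-1,-1,1)\},\qquad G=\mathcal T^m .
$$
We place $G\subset\{\pm1\}^{3m}$ in the first $3m$ coordinates of $\mathbb R^d$. It is a group under the coordinatewise product $xx'$, with identity $\mathbf 1$. Let $\psi(x)=(-1)^{\#\{\text{pixels of }x\text{ other than }(1,1,1)\}}$. Then $\psi(xx')=1$ exactly when $x$ and $x'$ differ in an even number of pixels.

Write a pixel as $((-1)^a,(-1)^b,(-1)^{a+b})$ with $a,b\in\mathbb F_2$. Two pixels contribute to the exponent of $\psi$ the amount
$$
\sum_{i=1}^2(a_i+b_i+a_ib_i)=(a_1+a_2+b_2)(b_1+a_2+b_2)+(a_1+b_1+a_2)(a_1+b_1+b_2).
$$
The four linear forms on the right are independent. Pairing the pixels therefore gives linear coordinates $(u,v)\in\mathbb F_2^m\times\mathbb F_2^m$ on $G$ in which $\psi=(-1)^{u\cdot v}$.

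Draw a uniform symmetric matrix $M\in\mathbb F_2^{m\times m}$ with zero diagonal and, independently, a uniform $c\in G$. Set
$$
V=\{(u,Mu):u\in\mathbb F_2^m\},\qquad \mathcal C=cV .
$$
We call $\mathcal C$ the *dictionary*. It has $2^m$ words, and any two differ in an even number of pixels, because $u\cdot Mu=0$. The subgroup $V$ is an even self-dual additive code in the sense of Calderbank et al. (1998).

**Definition 2.1 (Feature-noise data).** The *secret* consists of the dictionary and an independent uniform *template* $s\in G$. Put
$$
\pi(x)=\frac12\Big(1+\frac{\langle s,x\rangle}{3m}\Big),\qquad \rho(x)\ \propto\ 2^m\pi(x)\,\mathbb 1[x\in\mathcal C]+1-\pi(x).
$$
A sample $(X,y)\sim\mathcal D$, with $X=(x^{(1)},\dots,x^{(P)})$, is drawn as follows.

1. **Feature patch.** Draw $x\sim\rho$ and put it at a uniformly random position.
2. **Label.** Set $y=\psi(xs)$.
3. **Background patches.** Fill the other positions independently from a fixed symmetric law on vectors of norm at most $3\sqrt m$ whose first $3m$ coordinates vanish.

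The test error is $\mathrm{Err}(f)=\mathbb P_{\mathcal D}[yf(X)\le0]$.

**Comparison to Previous Work.** As in Oh and Yun (2024), an image has one feature patch, features have different frequencies, and noise is orthogonal to features. Here there are exponentially many features and all are rare. As in Daniely and Malach (2020), the label is a parity and the input distribution depends on the target. In our distribution this dependence is hidden from single-image statistics.

### 2.2 Neural Network Architecture

**Definition 2.2 (Attention followed by a two-layer CNN).** For $\gamma>0$, let
$$
\tilde x^{(p)}=x^{(p)}+\gamma\,\frac{\sum_{p'\ne p}\exp\langle x^{(p)},x^{(p')}\rangle\; x^{(p')}}{\sum_{p'\ne p}\exp\langle x^{(p)},x^{(p')}\rangle},
$$
$$
f_{W,a}(X)=a_0+\sum_{p=1}^P\sum_{e=\pm1}\sum_{b=1}^{6m+2}a_{e,b}\,\mathrm{ReLU}\big(\langle w_{e,b},\tilde x^{(p)}\rangle+b\big).
$$

This is a transformer block with sum pooling. Its query, key and value matrices are frozen multiples of the identity, and its attention diagonal is masked. The small residual scale $\gamma$ is as in LayerScale (Touvron et al., 2021b).

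### 2.3 Training Methods

Let $Z_1,\dots,Z_n$ be independent labeled images from $\mathcal D$. We allow $n=\infty$, meaning that averages are population expectations.

**Definition 2.3 ($k$-image learner).** In each of $T$ rounds, the learner chooses a vector-valued function $g$ of $k$ labeled images with $\|g\|\le B$. The choice may depend on earlier rounds and on private randomness. It receives
$$
\hat g+\xi,\qquad \hat g=n^{-k}\sum_{i_1,\dots,i_k}g(Z_{i_1},\dots,Z_{i_k}),\quad \xi\sim N(0,\tau^2I).
$$
After the last round it outputs a classifier.

#### 2.3.1 Single-Image Training

Let $g$ be the gradient of the loss on an augmented image, clipped to norm $B$ and averaged over the augmentation. This makes noisy gradient descent a 1-image learner. The class includes ERM, Cutout, cropping, saliency-guided erasing and adversarial training. It allows any loss, any optimizer driven by these gradients, and any network that processes its inputs separately.

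#### 2.3.2 CutMix Training

In *$J$-image mixing*, we draw $J$ training images independently and a weight vector uniformly from the simplex. Each position independently takes its patch from a source chosen with these weights. If source $i$ supplies a fraction $\lambda_i$ of the positions, the target is $q=\sum_i\lambda_i(1+y_i)/2$. The training loss is the expectation of
$$
\ell(f,q)=\log(1+e^f)-qf .
$$
For $J=2$ this is exactly the CutMix loss of Oh and Yun (2024).

We initialize $W=0$, $a_{e,b}=e$ and $a_0=1$. We take one gradient step on $W$ with learning rate $\eta_1$, and then $T_2$ steps on $a$ with learning rate $\eta_2$. Such layerwise schedules are common in feature learning theory (Damian et al., 2022; Barak et al., 2022). Gradients are clipped and perturbed as above, so the procedure is a $J$-image learner.

### 2.4 Assumptions on the Choice of Problem Parameters

We fix $P\ge3$ and take $m$ sufficiently large. Asymptotic notation hides constants that depend only on $P$, $k$ and $J$. We write $\Delta=2^{-m}+1/n$ and $\sigma(z)=1/(1+e^{-z})$. The following assumption is used only for the positive results, and its exponents are not optimized.

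**Assumption 2.4.** For a target error $\varepsilon\in(0,1)$,
$$
\gamma=(\varepsilon/m)^8,\quad \eta_2=m^{-4},\quad T_2=\lceil m^6/\varepsilon\rceil,\quad B=m^2,\quad \max\{\tau,n^{-1/2},2^{-m/2}\}\le(\varepsilon/m)^{20}.
$$

## 3 Main Results

Expectations in this section are over the secret, the training set and the randomness of training.

**Theorem 3.1 (Single-image training).** Every 1-image learner satisfies
$$
\mathbb E\,\mathrm{Err}\ \ge\ \frac12-O\Big(\big(1+B\sqrt T/\tau\big)\Delta^{1/2}\Big).
$$

Reaching error $0.49$ thus requires $TB^2/\tau^2=\Omega(\min\{n,2^m\})$ for large $n$, regardless of the number of parameters. On the population loss, the cost is exponential. Some dependence on $n$ is unavoidable, because sufficiently precise answers reveal the training set itself.

Call a network *pooled* if $f_\theta(X)=\sum_p\varphi_\theta(x^{(p)},p)$, where $\varphi$ is any patch encoder with $\|\nabla_\theta\varphi\|\le B/P$. The CNN of Oh and Yun (2024) has this form.

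**Theorem 3.2 (CutMix without patch interaction).** Every pooled network trained with noisy CutMix gradients satisfies
$$
\mathbb E\,\mathrm{Err}\ \ge\ \frac12-O\Big(\big(1+B\sqrt T/\tau\big)\Delta^{1/3}\Big).
$$

Both theorems are proved in Appendix B. Our main result, proved in Appendix C, shows that mixing and attention succeed together.

**Theorem 3.3 (CutMix with attention).** Under Assumption 2.4, there is $\eta_*=\Theta(m^{3/2}/\gamma)$, depending only on $m$, $P$ and $\gamma$, with the following property. For every $\eta_1\in[\eta_*,2\eta_*]$, CutMix training of the network in Definition 2.2 satisfies:

- (Learns the hidden feature): With probability $1-O(\varepsilon/m)$, after the first step every filter is within distance $\gamma$ of $\pm(\eta_1/\eta_*)s$.
- (Classifies test data): At the final iterate, $\mathbb E\,\mathrm{Err}\le\varepsilon$.

With $\tau=(\varepsilon/m)^{20}$, the budget $TB^2/\tau^2$ is a fixed polynomial in $m/\varepsilon$ for all admissible $n$, including $n=\infty$. The table summarizes learning from population gradients with a polynomial budget.

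| Network | ERM, Cutout, any single-image method | CutMix |
|---|---|---|
| Pooled, of any depth and width | ✗ | ✗ |
| Attention and two-layer CNN | ✗ | ✓ |

The next theorem, proved in Appendix D, shows that each additional image adds power. Unlike Theorem 3.3, it uses a purpose-built frozen layer.

**Theorem 3.4 (Strict hierarchy).** Fix $k\ge1$ and $P\ge k+2$. There is a random feature-noise distribution for which both of the following hold.

- (Every $k$-image method fails): Every $k$-image learner obeys the bound of Theorem 3.1.
- (Mixing $k+1$ images succeeds): Replace attention in Definition 2.2 by a suitable polynomial-size circuit that is independent of the secret. Under Assumption 2.4 and for a suitable $\eta_1$, training with $(k+1)$-image mixing gives $\mathbb E\,\mathrm{Err}\le\varepsilon$.

## 4 Overview of Analysis

### 4.1 Single-Image Training

Under $\rho$, dictionary words lean toward $s$ and the other words lean away from it. A fixed function of one word has almost the same average over the random dictionary as over all words, so the two tilts cancel. What remains is a parity under the uniform distribution. Hence the gradients of single-image training are almost independent of the secret.

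A pooled network couples two images only through the sum of two scalars. Its CutMix gradient can be rebuilt from single-image statistics, so the same obstruction applies.

### 4.2 CutMix Training

A mixed image can contain two feature patches, which never happens in a clean image. If both are dictionary words, their distance is even. Softmax attention responds to this: the mean attention weight between two dictionary words differs from that between two uniform words by order $m^{-1/2}$. The tilts then no longer cancel, and the first gradient points along $s$. Training recovers the template without ever learning the dictionary.

After this step the problem is convex. An idealized version of it has a minimizer that gives every feature the same output up to the sign of its label. This is a population form of the evenness property discovered by Oh and Yun (2024), and it converts small excess CutMix loss into small test error.

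## 5 Conclusion

Mixing images can change which tasks noisy gradient descent learns in polynomial time. The advantage holds over every single-image method on every architecture, and it requires patches to interact. In particular, an SQ lower bound does not by itself rule out learning by a transformer trained with CutMix.

**Limitations and Future Work.** Our distributions are built to prove a separation, and we do not claim that natural images have this structure. Attention is frozen and training is layerwise. We also make no negative claim about Mixup, which is another two-image method. It remains open whether the separation survives pixel noise or independently initialized query and key matrices.

## A Statistics of the Data Distribution

In this appendix, $F$ takes values in a Euclidean space, satisfies $\|F\|\le1$, and does not depend on $\mathcal C$. The symbol $\mathbb E_x$ denotes the uniform average over $G$. We write $Y\approx Y'$ if $\mathbb E\|Y-Y'\|^2=O(2^{-m})$, with the expectation taken over $\mathcal C$.

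The characters of $G$ are $\chi_r(x)=\psi(r)\psi(x)\psi(rx)$. For $r=(u,v)$ and $x=(u',v')$, this equals $(-1)^{u\cdot v'+u'\cdot v}$. Since $M$ is symmetric and $|V|^2=|G|$, the character $\chi_r$ is trivial on $V$ exactly when $r\in V$.

We have $\mathbb E_x\psi(x)=(-1/2)^m=2^{-m}$, and hence $\hat\psi(r)=2^{-m}\psi(r)$. This gives three facts.

- **(F1)** Every Fourier coefficient of $x\mapsto\psi(xs)$ has modulus $2^{-m}$.
- **(F2)** The $4^m$ functions $x\mapsto\psi(xs)$, $s\in G$, are orthonormal.
- **(F3)** The kernel $\psi(xx')$ has operator norm $2^{-m}$ on $L^2(G)$.

For $u\neq0$, the vector $Mu$ is uniform on $\{v:u\cdot v=0\}$. For linearly independent $u,u'$, the pair $(Mu,Mu')$ is uniform on the $2^{2m-3}$ solutions of
$$
u\cdot v=0,\qquad u'\cdot v'=0,\qquad u\cdot v'=u'\cdot v. \tag{1}
$$
Both claims are immediate for the first two basis vectors. They follow in general because the law of $M$ is invariant under $M\mapsto U^\top MU$ for invertible $U$. Consequently, if $h$ is drawn uniformly from $V$, then
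$$
\mathbb P[r\in V]\le2^{1-m}\ \ (r\ne\mathbf 1),\qquad \mathbb P[r\in V\mid h]\le2^{2-m}\ \ (r\notin\{\mathbf 1,h\}). \tag{2}
$$

**Lemma A.1.**

(a) $\mathbb E_{x\in\mathcal C}F(x)\approx\mathbb E_xF(x)$.

(b) $\mathbb E_{x,x'\in\mathcal C}F(x,x')\approx\mathbb E_{x,x'}[(1+\psi(xx'))F(x,x')]$.

*Proof.* (a) The left side is $\sum_{r\in V}\hat F(r)\chi_r(c)$. Over $c$, its mean is $\mathbb E_xF$ and its variance is $\sum_{r\in V\setminus\{\mathbf 1\}}\|\hat F(r)\|^2$. Apply (2) and Parseval's identity.

(b) Put $F_h(x)=F(x,xh)$ and $H(h)=\mathbb E_xF_h(x)$. The left side is $\sum_{r\in V}\chi_r(c)\,\mathbb E_{h\in V}\hat F_h(r)$. Its mean over $c$ is $Y=\mathbb E_{h\in V}H(h)$. Separating the term $h=r$ bounds its variance over $c$ by
$$
2\sum_{r\in V}4^{-m}\|\hat F_r(r)\|^2+2\,\mathbb E_{h\in V}\sum_{r\in V\setminus\{\mathbf 1,h\}}\|\hat F_h(r)\|^2 .
$$
By (2) and Parseval's identity, the expectation of this bound is $O(2^{-m})$.

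It remains to show that $Y\approx\bar H:=\mathbb E_hH_1(h)$, where $H_1=(1+\psi)H$. Draw $h,h'$ independently from $V$, and average over $M$. By (1), their densities relative to the uniform law are
$$
1+\psi(h)\quad\text{for }h,\qquad (1+\psi(h))(1+\psi(h'))(1+\chi_h(h'))\quad\text{for }(h,h').
$$
These formulas hold except where the $u$-coordinates are linearly dependent. That set has mass $O(2^{-m})$ under both the true law and the displayed density. Therefore $\|\mathbb EY-\bar H\|=O(2^{-m})$ and
$$
\mathbb E\|Y\|^2=\|\bar H\|^2+\mathbb E_h\langle H_1(h),\hat H_1(h)\rangle+O(2^{-m}).
$$
By Cauchy–Schwarz and Parseval, the middle term is at most $2^{-m}\mathbb E_h\|H_1(h)\|^2\le4\cdot2^{-m}$. Thus $Y\approx\bar H$. ∎

**Lemma A.2.** For every fixed $s$:

(a) $\mathbb E_{x\sim\rho}F(x)\approx\mathbb E_xF(x)$.

(b) $\mathbb E_{x,x'\sim\rho}F(x,x')\approx\mathbb E_{x,x'}[(1+\psi(xx')\pi(x)\pi(x'))F(x,x')]$.

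*Proof.* Let $\mathcal N=\mathbb E_{x\in\mathcal C}\pi+\mathbb E_x(1-\pi)$. By Lemma A.1(a),
$$
\mathcal N\,\mathbb E_\rho F=\mathbb E_{x\in\mathcal C}[\pi F]+\mathbb E_x[(1-\pi)F]\approx\mathbb E_xF .
$$
Taking $F=1$ gives $\mathcal N\approx1$. Removing the factor $\mathcal N$ changes the left side by at most $|\mathcal N-1|$, which proves (a).

For (b), expand $\mathcal N^2\mathbb E_{\rho\otimes\rho}F$ into four terms. Apply Lemma A.1(b) to the term with two dictionary words and Lemma A.1(a) to the two cross terms. The sum is the claimed right side. Taking $F=1$ and using (F3) gives $\mathcal N^2\approx1$, and we remove this factor as before. ∎

**Lemma A.3.** For any distribution and any function $g$ of $k$ labeled images with $\|g\|\le B$, we have $\mathbb E\|\hat g-\mathbb Eg\|^2=O(B^2/n)$. Here $\mathbb Eg$ is the mean on $k$ independent samples.

*Proof.* Expand the square over pairs of index tuples. A pair with $2k$ distinct indices contributes zero. The other pairs form an $O(1/n)$ fraction, and each contributes at most $4B^2$. ∎

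## B Proofs of the Lower Bounds

**Lemma B.1.** Suppose that to each allowed query $g$ we can assign a vector $\bar g$, independent of the secret and the training set, such that $\mathbb E\|\hat g-\bar g\|^2\le B^2\beta^2$. Suppose also that every fixed classifier has expected error at least $1/2-\beta$. Then the learner satisfies
$$
\mathbb E\,\mathrm{Err}\ge\frac12-\beta-\frac{B\beta\sqrt T}{2\tau}.
$$

*Proof.* Consider a reference run in which each query $g_t$ is answered by $\bar g_t+\xi_t$. This run is independent of the secret and the data, so its expected error is at least $1/2-\beta$.

Condition on the secret and the data. By the chain rule,
$$
\mathrm{KL}(\text{reference run}\,\|\,\text{true run})=\sum_t\frac{\mathbb E\|\hat g_t-\bar g_t\|^2}{2\tau^2},
$$
where the queries are drawn from the reference run. By independence, the average of this quantity over the secret and the data is at most $TB^2\beta^2/(2\tau^2)$. Pinsker's and Jensen's inequalities bound the expected total variation distance between the runs by $B\beta\sqrt T/(2\tau)$. ∎

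### B.1 Proof of Theorem 3.1

Let $\nu$ be the distribution of Definition 2.1 modified so that $x$ is uniform and $y$ is an independent uniform sign. Given a query $g$, average over the position and the background, and write the result as $g_0(x)+yg_1(x)$.

By Lemma A.2(a), $\mathbb E_{\mathcal D}g$ is within mean square distance $O(B^22^{-m})$ of $\mathbb E_xg_0+\mathbb E_x[\psi(xs)g_1(x)]$. The first term is $\mathbb E_\nu g$. By (F2), the second has mean square at most $B^24^{-m}$ over $s$. Adding Lemma A.3 gives
$$
\mathbb E\|\hat g-\mathbb E_\nu g\|^2=O(B^2\Delta). \tag{3}
$$
The error of a fixed classifier is a bounded one-image statistic whose value under $\nu$ is at least $1/2$. By (3) with $n=\infty$, its expectation is at least $1/2-O(2^{-m/2})$. Lemma B.1 now applies with $\beta=O(\Delta^{1/2})$. ∎

### B.2 Proof of Theorem 3.2

Fix $\theta$ and the set $S$ of positions taken from the first image. Let $A(Z)$ be the sum of the outputs of those patches, and let $A'(Z')$ be the sum for the patches taken from the second image. The gradient is
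$$
(\sigma(A+A')-q)\nabla A+(\sigma(A+A')-q)\nabla A' .
$$
We treat the first term, since the second is symmetric.

Let $K$ be the largest difference between the empirical probability and the $\nu$-probability that $A'$ lies in a half-line. For every value of $A$, the function $\sigma(A+\cdot)$ is a mixture of indicators of half-lines. Replacing the empirical law of $Z'$ by $\nu$ thus changes the average by at most $B(K+|\bar y|)$, where $\bar y$ is the mean training label. By (3), $\mathbb E\bar y^2=O(\Delta)$.

To bound $K$, take the open and closed half-lines at the $j/N$ quantiles of $A'$ under $\nu$. By monotonicity, $K$ is at most $1/N$ plus the largest deviation on these $O(N)$ fixed events. By (3), $\mathbb EK^2=O(N^{-2}+N\Delta)$. For $N=\lceil\Delta^{-1/3}\rceil$, this is $O(\Delta^{2/3})$.

After the replacement, we are left with the empirical mean of a fixed function of $Z$ bounded by $B$, to which (3) applies. Average over $S$ and apply Lemma B.1 with $\bar g=\mathbb E_{\nu\otimes\nu}g$ and $\beta=O(\Delta^{1/3})$. ∎

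## C Proof for CutMix with Attention

At initialization, $f\equiv1$ and every neuron is active. The population gradient with respect to $w_{e,b}$ is therefore $e\Gamma$, where
$$
\Gamma=\mathbb E\Big[(\sigma(1)-q)\sum_p\tilde x^{(p)}\Big]
$$
and the expectation is over mixed images. Set $c_0=\sigma(1)-1/2>0$.

### C.1 The First Gradient

Define $\alpha(z)=e^z/(e^z+P-2)=\sigma(z-L)$, where $L=\log(P-2)$.

**Lemma C.1.** The number $\kappa_0=\mathbb E_h[\psi(h)\,\alpha(\langle\mathbf 1,h\rangle)(1+h_1)]$ satisfies $|\kappa_0|=\Theta(m^{-1/2})$.

*Proof.* If $h$ has $N$ identity pixels, then $\psi(h)=(-1)^N$ and $\langle\mathbf 1,h\rangle=4N-m$. The factor $1+h_1$ conditions on the first coordinate being $1$. Under this conditioning, the first pixel is the identity with probability $1/2$. Hence, with $N'\sim\mathrm{Bin}(m-1,1/4)$,
$$
\kappa_0=-\tfrac12\,\mathbb E\big[(-1)^{N'}\big(\alpha(4N'+4-m)-\alpha(4N'-m)\big)\big].
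$$
By the local limit theorem, $\sqrt m\,\mathbb P[N'=(m-2)/4+j]$ is uniformly bounded and tends, for each fixed $j$, to the same constant $c_1>0$. Dominated convergence gives $\sqrt m\,|\kappa_0|\to c_1|D|/2$, where
$$
D=\sum_{j\in\mathbb Z}(-1)^j\big(\sigma(4j+2-L)-\sigma(4j-2-L)\big)=\mathbb E\,\mathrm{sgn}\cos\frac{\pi(L+\vartheta)}4 .
$$
Here $\vartheta$ is a standard logistic variable, whose characteristic function is $\pi t/\sinh(\pi t)$. The Fourier series of the square wave gives
$$
D=\pi\sum_{l\ge1\text{ odd}}(-1)^{(l-1)/2}\,\frac{\cos(l\pi L/4)}{\sinh(l\pi^2/4)} .
$$
For odd $l$ we have $|\cos lz|\le l|\cos z|$. Also $1/\sinh(\pi^2/4)>0.17$, while $\sum_{l\ge3\text{ odd}}l/\sinh(l\pi^2/4)<0.01$. Thus $|D|\ge0.16\,\pi|\cos(\pi L/4)|$.

The cosine vanishes only if $P-2=e^{4j+2}$ for an integer $j$. This is impossible because $e$ is transcendental. ∎

**Lemma C.2.** There is a number $\kappa$, depending only on $m$, $P$ and $\gamma$, such that $|\kappa|=\Theta(\gamma m^{-3/2})$ and, for every $s$,
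$$
\mathbb E\|\Gamma-\kappa s\|=O(\sqrt m\,2^{-m/2}).
$$

*Proof.* Negating all background patches preserves their law and all attention weights. Hence $\Gamma$ vanishes outside the first $3m$ coordinates.

Let $x,x'$ be the features of the two sources, and condition on the mask, the positions and the background. Every score between a feature and a background patch is zero. The first $3m$ coordinates of $\sum_p\tilde x^{(p)}$ are therefore
$$
\beta x+\beta'x'+\gamma\,\mathbb 1_E\,\alpha(\langle x,x'\rangle)(x+x'), \tag{4}
$$
where $\beta,\beta'=O(1)$ do not depend on $x,x'$, and $E$ is the event that both features survive. Its probability is $\mathbb E[\lambda_1\lambda_2]=(P-1)/(6P)$. Moreover,
$$
\sigma(1)-q=c_0-\tfrac12\lambda_1\psi(xs)-\tfrac12\lambda_2\psi(x's). \tag{5}
$$

The product of (4) and (5) has norm $O(\sqrt m)$. By Lemma A.2(b), at an expected cost of $O(\sqrt m\,2^{-m/2})$, we may take $x,x'$ uniform and insert the weight $1+\psi(h)\pi(x)\pi(x')$, where $h=xx'$. Then $h$ is uniform and independent of each of $x$ and $x'$, and $\langle x,x'\rangle=\langle\mathbf 1,h\rangle$. We evaluate coordinate $j$.

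*Terms containing a label.* Fix $h$. The factor multiplying $\psi(xs)$ is a function of $x$ whose Fourier coefficients have absolute sum $O(1)$. Indeed, coordinates are characters, this sum equals $1$ for $\pi$, and it is submultiplicative. By (F1), the term is $O(2^{-m})$. The same argument handles $\psi(x's)$.

*Terms containing $c_0(\beta x_j+\beta'x'_j)$.* These have mean zero against the weight $1$. By (F3), they are $O(2^{-m})$ against the weight $\psi(h)\pi(x)\pi(x')$.

*The remaining attention term.* Since $x_j+x'_j=(1+h_j)x_j$, this term has mean zero against the weight $1$. For the other weight, let $j',j''$ be the other two coordinates in the pixel of $j$. Distinct coordinates of $x$ are uncorrelated. A product of three coordinates has mean zero unless they form a pixel, in which case it equals $1$. Using $s_{j'}s_{j''}=s_j$, we get
$$
\mathbb E_x[\pi(x)\pi(xh)x_j]=\frac{s_j}4\Big(\frac{1+h_j}{3m}+\frac{h_{j'}+h_{j''}}{9m^2}\Big).
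$$
Multiply by $\psi(h)\alpha(\langle\mathbf 1,h\rangle)(1+h_j)$, use $(1+h_j)^2=2(1+h_j)$, and average. The contribution is $\kappa s_j$, where
$$
\kappa=c_0\gamma\,\frac{P-1}{6P}\Big(\frac{\kappa_0}{6m}+O(m^{-2})\Big).
$$
The exact value of $\kappa$ does not involve $s$. It does not depend on $j$ either, because we may permute the pixels and the coordinates within a pixel. Lemma C.1 completes the proof. ∎

### C.2 From the First Gradient to Test Error

We state this step for $J$-image mixing so that it also applies in Appendix D.

**Proposition C.3.** Fix $J\ge2$ and suppose that Assumption 2.4 and the following conditions hold.

1. An image has one feature $x\in G$ at an independent uniform position, and its label is $\psi(xs)$. Its other patches have norm at most $3\sqrt m$ and vanish on the first $3m$ coordinates.
2. Both labels have positive probability, and $\mathbb E|\mathbb E_{\mathcal D}y|=O(2^{-m/2})$.
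3. The frozen layer satisfies $\|\tilde x^{(p)}-x^{(p)}\|\le3\gamma\sqrt m$.
4. $\mathbb E\|\Gamma-\kappa s\|=O(\sqrt m\,2^{-m/2})$ for a deterministic $\kappa$ with $|\kappa|=\Omega(\gamma m^{-3/2})$.

Let $\omega=\eta_1|\kappa|\in[1,2]$. Then with probability $1-O(\varepsilon/m)$ every filter is within $\gamma$ of $\pm\omega s$ after the first step. At the final iterate, $\mathbb E\,\mathrm{Err}=O(\varepsilon/m)$.

*Proof.* Put $\delta=(\varepsilon/m)^{20}$.

**Step 1: the filters.** Gradients in the first step have norm $O(m)$, so they are not clipped. Let $w^\circ_{e,b}=-e\eta_1\kappa s$. The noise has $O(m^2)$ coordinates, so its expected norm is $O(m\tau)$. Condition 4 and Lemma A.3 give
$$
\mathbb E\max_{e,b}\|w_{e,b}-w^\circ_{e,b}\|=O(\eta_1m\delta)=O(m^{5/2}\delta/\gamma).
$$
Let $\mathcal E$ be the event that this maximum is at most $\gamma$. By Markov's inequality, $\mathbb P[\mathcal E^c]=O(m^{5/2}\delta/\gamma^2)=O(\varepsilon/m)$.

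Write $f=\langle a,\Phi(X)\rangle$. Define $\Phi^\circ$ in the same way as $\Phi$, with $w^\circ$ and $x^{(p)}$ in place of $w$ and $\tilde x^{(p)}$. On $\mathcal E$, each preactivation differs from its ideal value by $O(\gamma m)$. Hence, for all clean and mixed images,
$$
\|\Phi\|,\ \|\Phi^\circ\|=O(m^{3/2}),\qquad\|\Phi-\Phi^\circ\|=O(\gamma m^{3/2}). \tag{6}
$$
In particular, later gradients are not clipped on $\mathcal E$.

**Step 2: an ideal minimizer.** Let $\mathcal D^\circ$ have the class-conditional laws of $\mathcal D$ and exactly balanced labels. Let $\mathcal L^\circ(a)$ be the population mixing loss of $\langle a,\Phi^\circ\rangle$ under $\mathcal D^\circ$.

Let $I$ be the set of sources whose features survive mixing. Every ideal network has the form $c+\sum_{i\in I}U(x_i)$ for a constant $c$ and a function $U$. Condition on the mask, positions and labels. By Jensen's inequality, replacing $U(x_i)$ by $\mathbb E[U(x_i)\mid y_i]=c'+\zeta y_i$ does not increase the loss.

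Flipping all labels preserves their law, and $\ell(-f,1-q)=\ell(f,q)$. Thus $(c,c',\zeta)$ and $(-c,-c',\zeta)$ have equal loss. By convexity, we may take $c=c'=0$. It follows that
$$
\mathcal L^\circ(a)\ge\inf_\zeta\Lambda(\zeta),\qquad\Lambda(\zeta)=\mathbb E\,\ell\Big(\zeta\sum_{i\in I}y_i,\ q\Big).
$$
The function $\Lambda$ is convex, and $\Lambda'(0)=-\frac12\mathbb E\sum_{i\in I}\lambda_i<0$. It tends to infinity as $\zeta\to+\infty$, because the event $\{I=\{1\},\,y_1=1,\,q<1\}$ has positive probability. So $\Lambda$ has a minimizer $\zeta_*>0$ that depends only on $P$ and $J$.

We next show that the ideal network attains $\Lambda(\zeta_*)$. If $x$ agrees with $s$ in $N$ pixels, then $y=(-1)^N$ and $z:=\omega\langle s,x\rangle=\omega(4N-m)$. These values of $z$ are at least $4$ apart. They satisfy $2\le|z|\le6m$, since $m\equiv2\pmod4$. Background patches have $z=0$.

The ideal neurons compute $(b\pm z)_+$. They therefore span the hat functions
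$$
(j-1-z)_+-2(j-z)_++(j+1-z)_+,\qquad 2\le j\le6m+1,
$$
and their reflections. For each feature value $z$, the sum of two adjacent hats equals $1$ at $z$ and vanishes at $0$ and at all other feature values. Multiply these sums by $(-1)^N\zeta_*$ and add them. The resulting weights $a^*$ output $\zeta_*y$ on each feature and $0$ on the background. They minimize $\mathcal L^\circ$ and satisfy $\|a^*\|=O(\sqrt m)$.

**Step 3: ideal gradient descent.** Let $a^\circ_t$ be the iterates of exact gradient descent on $\mathcal L^\circ$, with the same initialization and learning rate $\eta_2$. This loss is convex and $O(m^3)$-smooth. The standard bounds for gradient descent give $\|a_t^\circ-a^*\|\le\|a_0^\circ-a^*\|=O(\sqrt m)$ and
$$
\mathcal L^\circ(a^\circ_{T_2})-\mathcal L^\circ(a^*)\le\frac{\|a^\circ_0-a^*\|^2}{2\eta_2T_2}=O(\varepsilon/m).
$$

Since $\nabla\mathcal L^\circ(a^*)=0$, this excess loss is the expected Bregman divergence of $z\mapsto\log(1+e^z)$ between the two outputs. With constant probability, all positions come from one source, and the optimal output is then $\zeta_*y$. On such an image, a margin of at most $\zeta_*/2$ incurs a divergence bounded below by a positive constant. Since $\mathcal D\le2\mathcal D^\circ$, the network $f^\circ=\langle a^\circ_{T_2},\Phi^\circ\rangle$ satisfies
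$$
\mathbb P_{\mathcal D}[yf^\circ(X)\le\zeta_*/2]=O(\varepsilon/m). \tag{7}
$$

**Step 4: the actual iterates.** On $\mathcal E$, the empirical loss $\hat{\mathcal L}(a)$ is convex and $O(m^3)$-smooth, so its gradient step is nonexpansive. Thus
$$
\|a_{t+1}-a^\circ_{t+1}\|\le\|a_t-a^\circ_t\|+\eta_2\|\nabla\hat{\mathcal L}(a_t^\circ)-\nabla\mathcal L^\circ(a_t^\circ)\|+\eta_2\|\xi_t\| .
$$
By (6), replacing $\Phi$ with $\Phi^\circ$ in the empirical gradient costs at most
$$
\|\Phi-\Phi^\circ\|\,(1+\|a_t^\circ\|\,\|\Phi^\circ\|)=O(\gamma m^{7/2}).
$$
Given the secret, $a_t^\circ$ and $\Phi^\circ$ are deterministic. Lemma A.3 and condition 2 therefore bound the expected remaining gradient error by $O(m^{3/2}\delta)$. Also $\mathbb E\|\xi_t\|=O(\sqrt m\,\delta)$.

Summing over $t$, with $\eta_2T_2=O(m^2/\varepsilon)$, gives $\mathbb E[\mathbb 1_{\mathcal E}\|a_{T_2}-a^\circ_{T_2}\|]=O(\gamma m^{11/2}/\varepsilon)$. Using (6) again,
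$$
\mathbb E\big[\mathbb 1_{\mathcal E}\sup_X|f(X)-f^\circ(X)|\big]=O(\gamma m^7/\varepsilon)=O(\varepsilon/m).
$$
By Markov's inequality, the supremum is at most $\zeta_*/2$ with probability $1-O(\varepsilon/m)$. Combining this with (7) proves the proposition. ∎

### C.3 Proof of Theorem 3.3

We verify the conditions of Proposition C.3 with $J=2$. Condition 1 holds by Definition 2.1. Every word other than $s$ has positive probability, so both labels occur, and Lemma A.2(a) with (F1) gives the rest of condition 2. Condition 3 holds because attention outputs a convex combination of patches. Condition 4 is Lemma C.2. Take $\eta_*=1/|\kappa|$. For large $m$, the error $O(\varepsilon/m)$ is at most $\varepsilon$. ∎

## D Proof of the Hierarchy Theorem

The construction uses the secret sharing scheme of Shamir (1979). Identify $G$ with the additive group of the field $\mathbb F$ with $4^m$ elements. The secret is a uniformly random polynomial $Q$ over $\mathbb F$ of degree at most $k$, and the template is $s=Q(0)$.

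To generate an image, draw $x$ and $z$ independently and uniformly from $G$. Put $x$ at a uniform position and set $y=\psi(xs)$. Each other patch is $\pm(1,z,Q(z))\in\{\pm1\}^{6m+1}$, with an independent uniform sign, placed outside the first $3m$ coordinates.

### D.1 Lower Bound

Let $\nu$ be the law in which $y$ and the value $Q(z)$ are replaced by independent uniform variables. Let $g$ be a function of $k$ labeled images with $\|g\|\le1$. We show that
$$
\mathbb E_Q\|\mathbb E_{\mathcal D^k}g-\mathbb E_{\nu^k}g\|^2=O(4^{-m}). \tag{8}
$$
Lemmas A.3 and B.1 then give the lower bound, exactly as in Appendix B.1.

We have $y_i=\psi(s)\psi(x_i)\chi_{x_i}(s)$. The squared norm in (8) is at most the sum of the two squared norms obtained by replacing $\psi(s)$ with $+1$ and with $-1$. It therefore suffices to treat $\psi(s)$ as a fixed sign.

Put $\mathbf u=(x_i,z_i)_{i\le k}$. Averaging $g$ over positions and patch signs gives a function $g_{\mathbf u}(Q)$ that factors through the homomorphism
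$$
H_{\mathbf u}:Q\mapsto\big(Q(z_i),\ \chi_{x_i}(Q(0))\big)_{i\le k}.
$$
Call $\mathbf u$ *generic* if the $z_i$ are distinct and nonzero and the $x_i$ are linearly independent over $\mathbb F_2$. This fails with probability $O(4^{-m})$. For generic $\mathbf u$, the map $H_{\mathbf u}$ is onto, so $\mathbb E_Qg_{\mathbf u}$ is the conditional mean of $g$ under $\nu^k$.

Fix a nontrivial character $\chi$ of the additive group of polynomials. It has the form $(-1)^{\mathrm{Tr}\,\Psi(Q)}$ for a nonzero $\mathbb F$-linear functional $\Psi$. We claim that
$$
\mathbb P_{\mathbf u}[\mathbf u\text{ is generic and }\chi\text{ factors through }H_{\mathbf u}]\le(k+2^k)4^{-m}. \tag{9}
$$

The polynomials that vanish at all the $z_i$ are the scalar multiples of $Q_z(t)=\prod_i(t-z_i)$. The quantity $\Psi(Q_z)$ is a nontrivial combination of the elementary symmetric polynomials in the $z_i$. By the Schwartz–Zippel lemma, it vanishes with probability at most $k4^{-m}$.

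Suppose it does not vanish and the $z_i$ are nonzero. Then $\chi$ is nontrivial on $\mathbb FQ_z$, and evaluation at $0$ maps $\mathbb FQ_z$ isomorphically onto $\mathbb F$. So the restriction of $\chi$ equals $\chi_r(Q(0))$ for a nonidentity $r$ that does not depend on the $x_i$. For $\chi$ to be trivial on $\ker H_{\mathbf u}$, this $r$ must lie in the $\mathbb F_2$-span of the $x_i$. That has probability at most $2^k4^{-m}$, which proves (9).

The Fourier coefficient $\hat g_{\mathbf u}(\chi)$ vanishes unless $\chi$ factors through $H_{\mathbf u}$. By Cauchy–Schwarz, (9) and Parseval's identity,
$$
\sum_{\chi\ne1}\big\|\mathbb E_{\mathbf u}[\mathbb 1_{\rm generic}\,\hat g_{\mathbf u}(\chi)]\big\|^2\le(k+2^k)4^{-m}\,\mathbb E_{\mathbf u}\sum_\chi\|\hat g_{\mathbf u}(\chi)\|^2=O(4^{-m}).
$$
The left side is the variance over $Q$ of the generic part of $\mathbb E_{\mathcal D^k}g$. The nongeneric part has norm $O(4^{-m})$, so (8) follows.

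### D.2 Upper Bound

Define a frozen layer $\mathrm{Dec}$ as follows. It uses the leading entry of each background patch to remove that patch's sign. If it finds $k+1$ distinct points $z$, it interpolates and outputs $Q(0)\in G$. Otherwise it outputs the zero vector. This is computed by a polynomial-size circuit that does not depend on the secret. Set $\tilde x^{(p)}=x^{(p)}+\gamma\,\mathrm{Dec}(X)$.

Under $(k+1)$-image mixing, $\mathrm{Dec}(X)=s\,\mathbb 1_E$. Here $E$ is the event that every source supplies a background patch and the $z_i$ are distinct. It is independent of the features and labels. Its probability is $\Omega(1)$ and does not depend on $Q$.

Background patches contribute zero to $\Gamma$ because of their random signs. Features have mean zero. By (F1), each term containing a label is $O(2^{-m})$ per coordinate. Therefore
$$
\|\Gamma-\kappa s\|=O(\sqrt m\,2^{-m}),\qquad\kappa=c_0\gamma P\,\mathbb P[E]=\Theta(\gamma).
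$$
Also $\mathbb E_{\mathcal D}y=2^{-m}$. All conditions of Proposition C.3 hold with $J=k+1$. Taking $\eta_1=1/\kappa$ gives $\mathbb E\,\mathrm{Err}=O(\varepsilon/m)\le\varepsilon$, which completes the proof of Theorem 3.4. ∎
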